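# Confidence-Difference Classification with an Unknown Fraction of Spam

Claude

*Autonomous unpublished manuscript*

## Abstract

In *confidence-difference (ConfDiff) classification*, a binary classifier is trained on unlabeled pairs annotated with the difference of their probabilities of being positive. The known robustness bound gives consistency only if the average annotation error vanishes. This paper determines how far that guarantee can be improved when an unknown, possibly overwhelming, fraction of the annotations is *spam*. We show that the squared annotations identify the spam rate. As a result, the $O(n^{-1/2})$ rate survives for the logistic loss, and for the 0-1 loss at any fixed class prior. Soft labels with the same spam leave a constant minimax excess risk when the classes are imbalanced. For the 0-1 loss and priors in $[0.1,0.9]$, we determine the minimax excess risk up to universal constants, jointly in the sample size, the VC dimension, the imbalance, the spam rate, and the size $\nu$ of any additional noise. The lower bound reveals two unavoidable costs: the rate falls to $n^{-1/4}$ for nearly balanced classes, and additional noise costs $\sqrt\nu$ instead of $\nu$.

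## 1 Introduction

Weakly supervised learning replaces accurate labels by annotations that are easier to collect. Wang et al. [1] proposed showing an annotator two instances and asking how much more likely the second is to be positive. They rewrote the classification risk in terms of these confidence differences and the class prior, and proved an $O(n^{-1/2})$ estimation error bound. Part of their motivation was that comparisons may be more reliable than pointwise confidences.

Their robustness theorem adds the mean absolute annotation error to the bound, so it gives consistency only if this error tends to zero. Cheap annotation often fails in a way that does not vanish. A fixed share of the answers is random, constant, or given without reading the whole question. We call such answers spam. Neither their share nor their distribution is usually known.

Consider a disease with prevalence $0.2$, where a fifth of the population has risk $0.8$ and the rest has risk $0.05$. The Bayes error is $0.08$. If 60% of the comparisons are answered at random, the estimator of [1] behaves as if the high-risk group had risk $0.44$. With unlimited data, its minimizer declares everyone healthy and has error $0.2$. The learner needs to distinguish a strong signal diluted by spam from a weak signal.

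Confidence differences make this possible. Suppose that a fraction $\alpha$ of the reports is genuine, and that a feature has covariance $K$ with the class posterior. The reports reveal $\alpha K$. Their squares contain a product of two confidences, which reveals $\alpha K^2$. Together these determine $\alpha$, without repeated annotation, annotator identities, or anchor points.

Among later studies of ConfDiff classification, the 2026 survey [2] states the same robustness bound as [1]. The bound of Tate et al. [3] also contains the mean absolute annotation error. Dai et al. [4] use consistency regularization against the noisy supervision carried by small differences. To our knowledge, neither consistency under an unknown spam rate nor a corresponding lower bound was available. In reward learning, Shejole et al. [5] handle spam in pairwise comparisons by estimating each worker's reliability.

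For ordinary labels, unknown noise rates generally leave the Bayes classifier unidentified [6], although the balanced error can still be optimized [7]. Identification has been obtained from irreducibility [8] or from several labels per instance [9, 10]. Our argument draws on two other ideas: grouped observations can identify a mixture [11], and higher moments with an instrument can identify misclassification rates [12]. The exponent $1/4$ has the same origin as in the parametric contamination model of Gadat et al. [13]. Here both mixture components are unknown, the informative feature must be found within a model class, and the target is the excess risk.

The paper makes three contributions.

- We express the risk in terms of spammed ConfDiff data and bound the estimation error for general model classes and bounded Lipschitz losses. The learner does not need the spam rate.
- We determine the minimax excess 0-1 risk. Without spam, the lower bound shows that the complexity and noise terms of [1] are tight. With spam, it gives the exact additional cost, up to constants.
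- We show that the corresponding guarantee is impossible with soft labels. It is also impossible with differences if a spammer may read either one of the two instances.

## 2 Preliminaries

This section fixes notation, recalls the guarantee of [1], and defines the data generation process.

### 2.1 Binary Classification

Let $p$ be the marginal distribution of $x\in\mathcal X$, and let $\eta(x)=\mathbb P(y=+1\mid x)$. The class priors $\pi_+=\mathbb E\eta(x)$ and $\pi_-=1-\pi_+$ are known. The *imbalance* is
$$\gamma=|\pi_+-\pi_-|.$$

Let $\mathcal G$ be a class of real-valued functions with risk $R(g)=\mathbb E\,\ell(g(x),y)$ and risk minimizer $g^*$. On an interval containing the range of $\mathcal G$, the loss is $L_\ell$-Lipschitz and is scaled to lie in $[0,1]$. We assume that optimizers exist and suprema are measurable. Define
$$a_g(x)=\pi_+\ell(g(x),+1)+\pi_-\ell(g(x),-1),\qquad u_g(x)=\ell(g(x),-1)-\ell(g(x),+1),$$
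and put $A(g)=\mathbb E a_g$, $K(g)=\operatorname{Cov}(u_g,\eta)$, and $v(g)=\operatorname{Var}(u_g)\le1$. Conditioning on $x$ gives
$$R(g)=A(g)-K(g).\tag{1}$$
Only $K(g)$ requires supervision.

We write $\mathfrak R_N(\mathcal G)=\mathbb E\sup_g\frac1N\sum_{i\le N}\sigma_i g(x_i)$ for the Rademacher complexity. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants.

### 2.2 Confidence-Difference Classification

In [1], the instances $x_i,x_i'$ are independent draws from $p$, and $c_i=\eta(x_i')-\eta(x_i)$. In our notation, their unbiased estimator is
$$\widehat R_{\rm CD}(g)=\frac1{2n}\sum_{i=1}^n\Big[a_g(x_i)+a_g(x_i')-c_i\big(u_g(x_i')-u_g(x_i)\big)\Big].$$
When noisy values $\bar c_i$ replace $c_i$, their Theorem 4 bounds the excess risk of its minimizer, with probability at least $1-\delta$, by a constant times
$$L_\ell\mathfrak R_n(\mathcal G)+\sqrt{\frac{\ln(2/\delta)}{n}}+\frac1n\sum_{i=1}^n|\bar c_i-c_i|.\tag{2}$$

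### 2.3 Confidence-Difference Classification with Spam

**Definition 1 (Spammed ConfDiff data).** The learner observes $n$ i.i.d. triples $(x,x',\bar c)$, generated as follows.

1. The instances $x,x'$ are drawn independently from $p$. They have perceived confidences $V,V'\in[0,1]$ such that $(x,V)$ and $(x',V')$ are i.i.d. and $\mathbb E[V\mid x]=\eta(x)$.
2. Independently, the annotator is attentive with probability $\alpha\in(0,1]$, and then reports $c=V'-V$. Otherwise $c$ is drawn from an arbitrary distribution $Q(\cdot\mid x)$ on $[-1,1]$.
3. The report is changed to $\bar c\in[-1,1]$ in any manner such that $\mathbb E|\bar c-c|\le\nu$.

We call $\alpha$ the *attention rate* and $\nu$ the *residual noise*. The annotators are *exact* if $V=\eta(x)$.

The learner knows neither $\alpha$ nor $Q$. Spam may depend on the first instance, which covers annotators who stop reading halfway. The clean setting of [1] has exact annotators, $\alpha=1$, and $\nu=0$. If the spam ignores both instances and $\nu=0$, then $\widehat R_{\rm CD}(g)$ converges to $A(g)-\alpha K(g)$. This explains the example in Section 1.

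## 3 The Proposed Approach

We first recover the risk at the population level. We then give a learner and its estimation error bound. All proofs are in the appendices.

### 3.1 Rewriting the Risk

**Theorem 1.** *Let $\tilde u_g=u_g-\mathbb Eu_g$, and define*
$$D(g)=\mathbb E[\tilde u_g(x')\,c],\qquad S(g)=-\tfrac12\,\mathbb E[\tilde u_g(x)\,\tilde u_g(x')\,c^2].$$
*For every $Q$, we have $D(g)=\alpha K(g)$ and $S(g)=\alpha K(g)^2$. Hence, for any $h$ with $D(h)\ne0$,*
$$\frac1\alpha=\frac{S(h)}{D(h)^2},\qquad R(g)=A(g)-\frac{S(h)}{D(h)^2}\,D(g)\quad\text{for all }g.\tag{3}$$

Thus a single *probe* $h$ calibrates the risk of every model.

### 3.2 Self-Calibrated Risk Estimator

The ratio in Eq. (3) is unstable when $K(h)$ is small. We select the probe by its signal-to-noise ratio and use a lower confidence bound for $1/\alpha$.

Let $n\ge4$ and $N=\lfloor n/4\rfloor$. A *block* consists of a triple $(x_i,x_i',\bar c_i)$ and the two instances $(z_i,z_i')$ of another triple, which serve for centering. Form $2N$ disjoint blocks, and put
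$$T_i(g)=u_g(x_i)-u_g(z_i),\qquad T_i'(g)=u_g(x_i')-u_g(z_i').$$
On the first $N$ blocks, compute
$$\widehat A(g)=\frac1N\sum_i a_g(x_i),\qquad \widehat D(g)=\frac1N\sum_i T_i'(g)\bar c_i,\qquad \widehat v(g)=\frac1{2N}\sum_i T_i(g)^2.$$
On the other $N$ blocks, compute
$$\check D(g)=\frac1N\sum_i T_i'(g)\bar c_i,\qquad \check S(g)=-\frac1{2N}\sum_i T_i(g)T_i'(g)\bar c_i^{\,2}.$$
Given $\delta\in(0,1)$, $\nu$, and a bound $\mathfrak R\ge\mathfrak R_N(\mathcal G)$, set
$$\lambda=\sqrt{\frac{\ln(10/\delta)}N},\qquad \rho=16L_\ell\mathfrak R+3\lambda+2\nu,\qquad w(g)=2\lambda\big(\widehat v(g)+2\rho\big)+4\nu.$$
The learner takes three steps.

1. Choose $h$ to maximize $\widehat D(g)^2/w(g)$ over $\{g\in\mathcal G:\widehat D(g)\ge2\rho\}$.
2. Set $\widehat\beta=\max\{1,\ (\check S(h)-2w(h))/\check D(h)^2\}$. If the set in step 1 is empty or $\check D(h)=0$, set $\widehat\beta=1$.
3. Output a minimizer $\widehat g$ of $\widehat A(g)-\widehat\beta\,\widehat D(g)$ over $\mathcal G$.

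### 3.3 Estimation Error Bound

Assume that $\mathcal G$ contains a constant $g_0$ minimizing $z\mapsto\pi_+\ell(z,+1)+\pi_-\ell(z,-1)$ on the prediction interval. This constant can always be added to the class. Let $B$ satisfy
$$v(g)\le B\,\big(A(g)-A(g_0)\big)\quad\text{for all }g\in\mathcal G,\tag{4}$$
where $B=\infty$ means that nothing is assumed.

For the logistic loss on a bounded interval, $u_g$ is proportional to $g$, and the function defining $g_0$ is strongly convex. So Eq. (4) holds with $B$ depending only on the interval. For classifiers with values in $\{\pm1\}$, the 0-1 loss is $\ell(z,y)=(1-zy)/2$ and $u_g=g$. Then
$$A(g)-A(g_0)=\gamma\,\mathbb P(g\ne g_0),\qquad v(g)\le4\,\mathbb P(g\ne g_0),\tag{5}$$
so we may take $B=4/\gamma$.

**Theorem 2.** *For every $\alpha\in(0,1]$ and every $Q$, with probability at least $1-\delta$,*
$$R(\widehat g)-R(g^*)\le\frac{28\rho}{\alpha}+\min\left\{\frac{72B\lambda}{\alpha},\ 9\sqrt{\frac{(1-\alpha)\lambda}{\alpha}}\right\}+12\sqrt{\frac{(1-\alpha)\nu}{\alpha}}.$$

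For finite $B$ and $\nu=0$, this has the form of the clean-data bound of [1] divided by $\alpha$, even when most reports are spam. In that situation Eq. (2) does not tend to zero. At $\alpha=1$, the last two terms vanish.

The proof does not require $A$ to be formed with the true prior. Using an inaccurate prior $\bar\pi_+$ throughout, including in $g_0$ and $B$, therefore adds at most $2|\bar\pi_+-\pi_+|$.

## 4 Lower Bounds

This section shows where improvement must stop. Throughout, $\pi_+\in[0.1,0.9]$.

### 4.1 Minimax Excess Risk

Let $\mathcal G$ be any class of $\{\pm1\}$-valued classifiers that contains both constants and has VC dimension $d\ge3$. We say that $\mathcal G$ has *infinite cells* if there are $d$ disjoint infinite sets on which it realizes all $2^d$ assignments of one sign to each set. Affine halfspaces in $\mathbb R^{d-1}$ are an example.

For the 0-1 loss, let $\mathcal M$ be the infimum of all $\varepsilon\ge0$ for which some learner satisfies
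$$\mathbb P\big(R(\widehat g)-R(g^*)>\varepsilon\big)\le1/10$$
on every problem with prior $\pi_+$, attention rate at least $\alpha_0$, and residual noise at most $\nu$. The learner knows $\pi_+,\alpha_0,\nu$. It may randomize and may output classifiers outside $\mathcal G$.

**Theorem 3.** *For all $n\ge1$, $\alpha_0\in(0,1]$, and $\nu\ge0$, with the convention $1/0=\infty$,*
$$\mathcal M\asymp\min\left\{1,\ \ \frac{\sqrt{d/n}+\nu}{\alpha_0}+\min\left\{(1-\alpha_0)\gamma,\ \ \frac1{\alpha_0\gamma\sqrt n}+\sqrt{\frac{(1-\alpha_0)\nu}{\alpha_0}}\right\}\right\}.$$
*The lower bound uses only spam that is independent of both instances. If $\mathcal G$ has infinite cells, it holds even for exact annotators.*

At $\alpha_0=1$, the rate is $\sqrt{d/n}+\nu$, so Eq. (2) is tight. Now fix $\alpha_0<1$ and $d$.

- With $\nu=0$, every fixed prior has rate $n^{-1/2}$. The worst case over priors is $n^{-1/4}$, attained at $\gamma\asymp n^{-1/4}$. Nearly balanced classes are harder than both balanced and clearly imbalanced ones.
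- With fixed $\gamma>0$, small $\nu$, and unlimited data, the error has order $\sqrt\nu$. No learner that tolerates unknown spam can keep the linear noise term of Eq. (2).

Neither additional cost depends on $d$.

### 4.2 Soft Labels and Two-Sided Spam

Consider two variants of Definition 1, both with $\nu=0$.

- With *soft labels*, an example is a single instance. Its report is $V$ with probability $\alpha$, and is otherwise drawn from a fixed distribution.
- With *two-sided spam*, a spam report is drawn from a mixture, with fixed weights, of some $Q(\cdot\mid x)$ and some $Q'(\cdot\mid x')$.

**Theorem 4.** *In both variants, $\mathcal M\ge(1-\alpha_0)\gamma/720$ for every $n$. If $\mathcal G$ has infinite cells, this holds even for exact annotators.*

The first variant is a soft-label counterpart of the obstruction in [6]. Together with Theorem 3, it gives a precise sense in which differences are more reliable than pointwise confidences. Either annotation is one number, but a difference ties two instances to the same attentive annotator. The second variant shows that the restriction to $Q(\cdot\mid x)$ in Definition 1 cannot simply be dropped.

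### 4.3 Risk Estimation and the Logistic Loss

**Theorem 5.** *Let $p$ be uniform on two points, let $\alpha_0\le1/2$ and $\nu=0$, and put $\psi=\min\{1,1/(\alpha_0\sqrt n)\}$. Consider the problems of Definition 1 with attention rate at least $\alpha_0$.*

1. *Let $g$ give opposite labels to the two points. Every estimator of its 0-1 risk has error at least $\sqrt\psi/80$, with probability at least $1/4$, on some problem.*
2. *Let $\mathcal G$ consist of all functions into $[-3,3]$, and let $\ell(z,y)=\ln(1+e^{-yz})$. Every learner has excess risk at least $\psi/3200$, with probability at least $1/4$, on some problem.*

So at any fixed prior, the risk can be minimized at rate $n^{-1/2}$, although it cannot be estimated faster than $n^{-1/4}$. The second part shows that the order $1/(\alpha\sqrt n)$ in Theorem 2 is optimal for the logistic loss, even in a well-specified model with two parameters.

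## 5 Conclusion

Confidence differences carry enough information to remove an unknown fraction of spam, whereas pointwise confidences do not. We gave a learner that uses this information and determined the minimax excess 0-1 risk. The parametric rate survives at every fixed prior, while the $n^{-1/4}$ worst case and the $\sqrt\nu$ sensitivity are unavoidable. Attention rates that vary with the instances in a structured way remain to be studied.

## A Proof of Theorem 1

For a spam report, $(x,c)$ is independent of $x'$. Since $\mathbb E\tilde u_g(x')=0$, spam contributes nothing to $D(g)$ or $S(g)$.

For an attentive report, $(x,V)$ and $(x',V')$ are independent, and $\mathbb E[\tilde u_g(x)V]=K(g)$. Hence
$$\mathbb E[\tilde u_g(x')(V'-V)]=K(g),$$
$$\mathbb E\big[\tilde u_g(x)\tilde u_g(x')(V'^2-2VV'+V^2)\big]=-2K(g)^2.$$
Multiplying by $\alpha$ proves the two identities. Eq. (3) then follows from Eq. (1). ∎

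## B Proof of Theorem 2

We use three standard facts [14, Chapter 26; 15, Chapter 2].

- *Symmetrization and bounded differences.* If the functions in $\mathcal F$ take values in an interval of length $b$, each one-sided uniform deviation of their empirical means exceeds $2\mathfrak R_N(\mathcal F)+b\sqrt{t/(2N)}$ with probability at most $e^{-t}$.
- *Contraction.* Applying an $L$-Lipschitz map to each coordinate multiplies a Rademacher average by at most $L$. The maps may differ between coordinates.
- *Bernstein's inequality.* For i.i.d. variables with variance $\sigma^2$ and $|Z-\mathbb EZ|\le b$, each one-sided deviation of the sample mean exceeds $\sqrt{2\sigma^2t/N}+bt/(3N)$ with probability at most $e^{-t}$.

We take $t=\ln(10/\delta)$ and write $\theta=\alpha\widehat\beta$. The proof rests on three lemmas.

**Lemma 1.** *With probability at least $1-6\delta/10$, every $g\in\mathcal G$ satisfies*
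$$|\widehat A(g)-A(g)|\le\rho,\qquad|\widehat D(g)-\alpha K(g)|\le\rho,\qquad|\widehat v(g)-v(g)|\le\rho.\tag{6}$$

*Proof.* The summands of $\widehat A$ and $\widehat v$ have means $A(g)$ and $v(g)$. Averaging over $z_i'$ turns $T_i'(g)$ into $\tilde u_g(x_i')$. Since $|T_i'|\le2$, Theorem 1 shows that the mean of $T_i'(g)\bar c_i$ is within $2\nu$ of $\alpha K(g)$.

By contraction, the class of the $u_g$ has complexity at most $2L_\ell\mathfrak R$. The classes of the $T_i(g)$ and of the $T_i'(g)$ therefore have complexity at most $4L_\ell\mathfrak R$. Contraction also shows that the summands of $\widehat A,\widehat D,\widehat v$ have complexities at most $L_\ell\mathfrak R$, $4L_\ell\mathfrak R$, and $8L_\ell\mathfrak R$. Each summand ranges over an interval of length at most $4$. The first fact and a union bound over six one-sided events give the claim. ∎

**Lemma 2.** *With probability at least $1-\delta$, Eq. (6) holds, $\alpha\le\theta\le1$, and*
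$$1-\theta\le\frac{36\,w(g)}{\alpha K(g)^2}\quad\text{for every }g\in\mathcal G\text{ with }\alpha K(g)\ge3\rho.\tag{7}$$

*Proof.* Condition on the first $N$ blocks and suppose that Eq. (6) holds. If step 1 has no candidate, then $\theta=\alpha$ and no $g$ has $\alpha K(g)\ge3\rho$, so the claim holds.

Otherwise, write $K,v,w$ for their values at $h$. Eq. (6) gives
$$\alpha K\ge\widehat D(h)/2>0,\qquad w\ge2\lambda v+6\lambda^2+4\nu.$$
The summands of $\check S(h)$ and $\check D(h)$ are bounded in absolute value by $2$. Their second moments are at most $v^2$ and $2v$. By Theorem 1 and $|\bar c^2-c^2|\le2|\bar c-c|$, their means are within $4\nu$ of $\alpha K^2$ and within $2\nu$ of $\alpha K$. With conditional probability at least $1-4\delta/10$, Bernstein's inequality gives
$$|\check S(h)-\alpha K^2|\le\sqrt2\lambda v+\tfrac43\lambda^2+4\nu\le w,$$
$$|\check D(h)-\alpha K|\le2\lambda\sqrt v+\tfrac43\lambda^2+2\nu.$$
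By Cauchy–Schwarz, $K\le\sqrt v/2\le1/2$. The second inequality therefore implies $K|\check D(h)-\alpha K|\le w/2$. With $r=w/(\alpha K^2)$, we obtain
$$1-3r\le\frac{\check S(h)-2w}{\alpha K^2}\le1-r,\qquad\left|\frac{\check D(h)}{\alpha K}-1\right|\le\frac r2.$$

If $r\ge1$, then $\widehat\beta=1$. If $r<1$, the inequality $(1-r/2)^2\ge1-r$ shows that the ratio in step 2 is at most $1/\alpha$. In both cases $\alpha\le\theta\le1$. For $r\le1/4$, we also have
$$\theta\ge\frac{1-3r}{(1+r/2)^2}\ge(1-3r)(1-r)\ge1-4r.$$
The bound $\theta\ge1-4r$ is trivial for larger $r$.

Finally, let $\alpha K(g)\ge3\rho$. Then $g$ is a candidate in step 1, and $\widehat D(g)\ge\frac23\alpha K(g)$. By the choice of $h$,
$$\frac{w}{(\alpha K)^2}\le\frac{4w}{\widehat D(h)^2}\le\frac{4w(g)}{\widehat D(g)^2}\le\frac{9w(g)}{(\alpha K(g))^2}.$$
Thus $r\le9w(g)/(\alpha K(g)^2)$, which proves Eq. (7). ∎

**Lemma 3.** *On the event of Lemma 2, $R(\widehat g)-R(g^*)\le4\rho/\alpha+(1-\theta)K(g^*)$.*

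*Proof.* Put $\varepsilon=4\rho/\alpha$. Since $\theta\ge\alpha$, the objective in step 3 is uniformly within $\rho+\theta\rho/\alpha\le\theta\varepsilon/2$ of $A-\theta K$. Hence, for all $g\in\mathcal G$,
$$A(\widehat g)-\theta K(\widehat g)\le A(g)-\theta K(g)+\theta\varepsilon.$$
Take $g=g_0$. Since $K(g_0)=0$ and $A(\widehat g)\ge A(g_0)$, we get $K(\widehat g)\ge-\varepsilon$. Now take $g=g^*$ and use Eq. (1):
$$R(\widehat g)-R(g^*)\le\theta\varepsilon+(1-\theta)\big(K(g^*)-K(\widehat g)\big)\le\varepsilon+(1-\theta)K(g^*).\qquad∎$$

*Proof of Theorem 2.* Work on the event of Lemma 2, and write $K^*=K(g^*)$ and $v^*=v(g^*)$. From $R(g^*)\le R(g_0)$ we get $K^*\ge A(g^*)-A(g_0)\ge0$. If $\alpha K^*<3\rho$, Lemma 3 bounds the excess risk by $7\rho/\alpha$.

Otherwise $3\rho\le K^*$, so $w(g^*)\le2\lambda(v^*+K^*)+4\nu$. Lemma 2 gives
$$(1-\theta)K^*\le\min\left\{(1-\alpha)K^*,\ \frac{72\lambda}{\alpha}+\frac{72\lambda v^*}{\alpha K^*}+\frac{144\nu}{\alpha K^*}\right\}.$$
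The right-hand side is at most
$$\frac{72\lambda}\alpha+\min\left\{(1-\alpha)K^*,\frac{72\lambda v^*}{\alpha K^*}\right\}+\min\left\{(1-\alpha)K^*,\frac{144\nu}{\alpha K^*}\right\}.$$
The first term is at most $24\rho/\alpha$. By Eq. (4), $v^*\le BK^*$, so the second is at most $72B\lambda/\alpha$. A minimum of two nonnegative numbers is at most their geometric mean. Since $v^*\le1$, this also bounds the second term by $9\sqrt{(1-\alpha)\lambda/\alpha}$, and it bounds the third by $12\sqrt{(1-\alpha)\nu/\alpha}$. Lemma 3 completes the proof. ∎

## C Proof of Theorem 3

By exchanging the classes, we may assume $\pi_+\le1/2$. Then $\pi_++\gamma/2=1/2$.

We use *cell problems*. The marginal is supported on at most $d$ disjoint finite sets, called cells, and is uniform within each cell. The class $\mathcal G$ realizes every assignment of signs to the cells, so singletons from a shattered set always qualify. On each cell, $\eta=\pi_++t$ is constant and lies in $[1/20,19/20]$, and $\mathbb Et=0$. The perceived confidence is $V\sim\operatorname{Bernoulli}(\eta(x))$. Spam is the difference of two independent $\operatorname{Bernoulli}(\pi_+)$ variables.

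Write $t=t(x)$ and $t'=t(x')$. The conditional law $H$ of the report $c\in\{-1,0,1\}$ is given by
$$\begin{aligned}H(+1\mid x,x')&=\pi_+\pi_-+\alpha(\pi_-t'-\pi_+t)-\alpha tt',\\ H(-1\mid x,x')&=\pi_+\pi_-+\alpha(\pi_-t-\pi_+t')-\alpha tt'.\end{aligned}\tag{8}$$
All three probabilities are at least $1/400$, because this holds for both mixture components.

**Lemma 4.** *Let two cell problems share their marginal and have report laws $H,H'$. Put $\kappa(x,x')=\max_c|H(c\mid x,x')-H'(c\mid x,x')|$.*

1. *Without residual noise, their samples of size $n$ have total variation distance at most $\sqrt{600\,n\,\mathbb E\kappa^2}$.*
2. *Residual noise of size at most $2\,\mathbb E\kappa$ can turn $H$ into $H'$. It uses only the report and the cells of the two instances.*

*Proof.* The $\chi^2$-divergence for one example is at most $3\cdot400\,\mathbb E\kappa^2$. It bounds the Kullback–Leibler divergence, so tensorization and Pinsker's inequality give the first part.

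On three outcomes, the conditional total variation distance equals $\kappa$. A maximal coupling changes the report with probability $\kappa$ and by at most $2$. This gives the second part. ∎

The next lemma is a form of Assouad's argument [16].

**Lemma 5.** *Consider cell problems with a common marginal, indexed by $\omega\in\{\pm1\}^k$. Let $E_1,\dots,E_k$ be disjoint unions of cells such that, on $E_j$,*
$$2\eta-1=\omega_jf_j\quad\text{for a fixed function }f_j\text{ with }\int_{E_j}|f_j|\,dp=\Delta/k.$$
*Suppose that the observed samples have total variation distance at most $1/2$ whenever the indices differ in one coordinate. Then every learner has excess risk at least $\Delta/8$, with probability at least $1/7$, on one of these problems.*

*Proof.* The class $\mathcal G$ contains a Bayes classifier. So the excess risk is at least $W=\sum_jW_j$, where $W_j$ is the integral of $|f_j|$ over the part of $E_j$ on which $\widehat g$ disagrees with the Bayes label.

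For a fixed output, the values of $W_j$ at two indices differing only in coordinate $j$ sum to $\Delta/k$. Their expectations under the respective problems therefore sum to at least $\Delta/(2k)$. Averaging over $\omega$ gives $\mathbb EW\ge\Delta/4$ for some $\omega$. Since $0\le W\le\Delta$, this implies $\mathbb P(W\ge\Delta/8)\ge1/7$. ∎

To pass to exact annotators, we hide the Bernoulli variables in a fixed posterior on a large domain. The same device is used for deterministic labels in [17].

**Lemma 6.** *Suppose that $\mathcal G$ has infinite cells. Suppose also that the problems in Lemma 5 use either no residual noise or the noise of Lemma 4 with size at most $\nu/2$. Then $\mathcal M\ge\Delta/9$ for exact annotators.*

*Proof.* Take $M$ points from each infinite cell. The position within a cell carries no information, so Lemma 5 still applies. Fix a learner and the problem supplied by that lemma.

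On a cell with posterior $\mu$, replace $\eta$ by a uniformly random permutation of a list of length $M$. The list has $\lfloor M\mu\rfloor$ ones, one entry $M\mu-\lfloor M\mu\rfloor$, and zeros elsewhere. Use independent permutations for different cells, and call the result $\eta^\circ$. Let the annotators be exact for $\eta^\circ$. Keep the attention rate, the spam, and the residual-noise rule, leaving reports outside $\{-1,0,1\}$ unchanged.

Every realization of $\eta^\circ$ preserves the prior and the risk of every classifier that is constant on cells. For one example, the joint law of the two cells and the report changes by at most $2/M$ in total variation. Thus any nonzero residual noise has size at most $\nu/2+4/M\le\nu$ for large $M$.

The $2n$ sampled instances are distinct except with probability $O(n^2/M)$. When they are distinct, their $\eta^\circ$-values are drawn without replacement. Each successive conditional law is within $O(n/M)$ of $\operatorname{Bernoulli}(\mu)$. Averaged over $\eta^\circ$, the sample is therefore within $O(n^2/M)$ of the sample from the cell problem.

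Now condition on the sample, its $\eta^\circ$-values, and the learner's randomness. This fixes $\widehat g$, and the unobserved entries remain uniformly permuted. In each cell, the average
$$\frac1M\sum_x(\eta^\circ(x)-\mu)\,\widehat g(x)$$
has conditional mean $O(n/M)$ and variance $O(1/M)$. Hence the risks of $\widehat g$ under $\eta^\circ$ and $\eta$ differ by an amount that tends to zero in probability, uniformly over learners.

For large $M$, the excess risk thus exceeds $\Delta/9$ with probability greater than $1/10$, on average over $\eta^\circ$. The same holds for some fixed $\eta^\circ$. ∎

*Proof of Theorem 3.* We prove the upper bound and then give two families of hard problems.

**Upper bound.** The bound $1$ is trivial and covers $n<4$. For $n\ge4$, take $\delta=1/10$. A class of VC dimension $d$ satisfies $\mathfrak R_N(\mathcal G)\lesssim\sqrt{d/N}$ [18, Section 8.3], so we may take $\rho\lesssim\sqrt{d/n}+\nu$. Theorem 2 with $B=4/\gamma$ gives
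$$\mathcal M\lesssim\frac\rho{\alpha_0}+\frac1{\alpha_0\gamma\sqrt n}+\sqrt{\frac{(1-\alpha_0)\nu}{\alpha_0}}.$$

Alternatively, run step 3 with $\widehat\beta=1/\alpha_0$, so that $\theta=\alpha/\alpha_0\in[1,1/\alpha_0]$. By Eq. (6), the objective is uniformly within $2\rho/\alpha_0$ of $A-\theta K$. Dividing the resulting comparison with $g^*$ by $\theta$ and using Eq. (5), we get
$$R(\widehat g)-R(g^*)\le\frac{4\rho}{\alpha_0}+\Big(1-\frac1\theta\Big)\big(A(\widehat g)-A(g^*)\big)\le\frac{4\rho}{\alpha_0}+(1-\alpha_0)\gamma.$$
Both guarantees depend only on known quantities. Choosing the learner with the smaller one proves the upper bound.

**The first family.** Let $k=\lfloor(d-1)/2\rfloor\ge d/4$ and
$$s=\min\left\{\frac14,\ \max\left\{\frac{\sqrt{k/n}}{50\alpha_0},\ \frac\nu{\alpha_0}\right\}\right\}.$$
For $j\le k$, let $E_j$ consist of two cells, each of mass $1/(40k)$, with posteriors $1/2+\omega_js$ and $1/2-\omega_js$. A last cell has mass $19/20$ and posterior $(20\pi_+-1/2)/19\in[1/20,1/2]$. The prior is then $\pi_+$. Use attention rate $\alpha_0$. In Lemma 5, we have $\Delta=s/10$.

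For indices differing only in coordinate $j$, coupling the Bernoulli variables gives
$$\kappa\le2\alpha_0s\big(\mathbf 1[x\in E_j]+\mathbf 1[x'\in E_j]\big),\qquad\text{so}\qquad\mathbb E\kappa^2\le\frac{\alpha_0^2s^2}{k}.$$
If $s\le\sqrt{k/n}/(50\alpha_0)$, Lemma 4 bounds the distance between the samples by $1/2$.

Otherwise $s\le\nu/\alpha_0$. Compared with the problem having $s=0$, every member of the family has $\mathbb E\kappa\le\alpha_0s/10$. Residual noise of size at most $\nu/2$ then makes all sample laws equal.

In either case, Lemma 5 gives
$$\mathcal M\gtrsim\min\left\{1,\frac{\sqrt{d/n}+\nu}{\alpha_0}\right\}.\tag{9}$$

**The second family.** Assume $\gamma>0$ and $\alpha_0<1$, since otherwise the remaining term is zero. Take two cells with masses $m\le1/10$ and $1-m$. Let $\phi=1$ on the first and $\phi=-m/(1-m)$ on the second. Then
$$\mathbb E\phi=0,\qquad\mathbb E|\phi|=2m,\qquad\mathbb E\phi^2\le2m.$$
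Put $b=(1-\alpha_0)/8$. Define two problems by $t=\tau_\pm\phi$ and attention rates $\alpha_\pm$, where
$$\tau_\pm=\frac\gamma2(1\pm b),\qquad\alpha_+=\alpha_0,\qquad\alpha_-=\alpha_0\frac{1+b}{1-b}.\tag{10}$$
Both rates lie in $[\alpha_0,1]$, because $b(1+\alpha_0)\le1-\alpha_0$. Since $\tau_\pm\le0.45$ and $m/(1-m)\le1/9$, the posterior on the second cell lies in $[1/20,1/2]$. On the first cell it equals $1/2\pm\gamma b/2$. So this family has $k=1$ and $\Delta=\gamma bm$.

We have $\alpha_+\tau_+=\alpha_-\tau_-$, so the linear terms in Eq. (8) agree. The product terms differ by $\zeta\phi(x)\phi(x')$, where
$$\zeta=\alpha_0\tau_+(\tau_+-\tau_-)\le\alpha_0\gamma^2b.$$
Thus $\kappa=2\zeta|\phi(x)\phi(x')|$, which gives $\mathbb E\kappa^2\le16\zeta^2m^2$ and $\mathbb E\kappa=8\zeta m^2$. Choose
$$m=\min\left\{\frac1{10},\ \max\left\{\frac1{200\zeta\sqrt n},\ \sqrt{\frac\nu{32\zeta}}\right\}\right\}.$$
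By Lemma 4, either the samples are within distance $1/2$, or residual noise of size at most $\nu/2$ makes their laws equal. Lemma 5 gives
$$\mathcal M\gtrsim\gamma bm\ge\min\left\{\frac{\gamma b}{10},\ \max\left\{\frac1{200\alpha_0\gamma\sqrt n},\ \sqrt{\frac{b\nu}{32\alpha_0}}\right\}\right\}.\tag{11}$$

A maximum of two nonnegative numbers is at least half their sum. Eqs. (9) and (11) therefore give the lower bound. Lemma 6 extends it to exact annotators. ∎

Because $\mathbb E\phi=0$, the two problems in Eq. (10) have the same law of $(x,c)$ and the same law of $(x',c)$. In particular, the four partial risks in the corrected estimator of [1] have the same limits in both problems. Risk correction does not recover the missing information.

## D Proof of Theorem 4

Use the two posteriors of Eq. (10) with $m=1/10$, so that $\Delta=(1-\alpha_0)\gamma/80$.

For soft labels, use attention rates $\alpha_\pm$ and $\operatorname{Bernoulli}(\pi_+)$ spam. The report at $x$ is Bernoulli with mean $\pi_++\alpha_\pm\tau_\pm\phi(x)$, which is the same in both problems.

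For two-sided spam, give the problem with $\tau_-$ attention rate $1$. In the problem with $\tau_+$, put $q=\tau_-/\tau_+$. The annotator keeps each of $V,V'$ independently with probability $q$, and otherwise replaces it by a fresh $\operatorname{Bernoulli}(\pi_+)$ variable. The report is the resulting difference.

Both values are kept with probability $q^2\ge1-4b\ge\alpha_0$. In every other case the report depends on at most one instance, so this is admissible two-sided spam. Given the instances, the two values used are independent Bernoulli variables with means $\pi_++q\tau_+\phi=\pi_++\tau_-\phi$. The two problems again have the same sample law.

The proofs of Lemmas 5 and 6 apply to both variants, since reports depend on the posterior only at the sampled instances. They give $\mathcal M\ge\Delta/9=(1-\alpha_0)\gamma/720$. ∎

## E Proof of Theorem 5

Let $\phi=g$, which takes the values $\pm1$ on the two points, and let $\tau=\sqrt\psi/40$. Consider two cell problems. One has $t=\tau\phi$ and attention rate $2\alpha_0$. The other has $t=2\tau\phi$ and attention rate $\alpha_0$. All posteriors lie in $[1/20,19/20]$.

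The linear terms in Eq. (8) agree, and $\kappa=4\alpha_0\tau^2$. By Lemma 4, the samples have total variation distance at most $1/2$. Hence, if two targets are at distance $\tau$ in any metric, every estimator is at distance at least $\tau/2$ from its target, with probability at least $1/4$, in one of the problems.

For the first part, $A(g)$ is common to both problems, while $K(g)$ equals $\tau$ or $2\tau$. By Eq. (1), the risks differ by $\tau$, and $\tau/2=\sqrt\psi/80$.

For the second part, both Bayes score functions belong to $\mathcal G$, because $\ln19<3$. Put $\widehat\eta=1/(1+e^{-\widehat g})$. The excess logistic risk is the expected Kullback–Leibler divergence between $\operatorname{Bernoulli}(\eta)$ and $\operatorname{Bernoulli}(\widehat\eta)$. By Pinsker's inequality, it is at least $2\|\eta-\widehat\eta\|_{L^2(p)}^2$. The two posteriors are at $L^2(p)$-distance $\tau$. So in one of the problems, the excess risk is at least $\tau^2/2=\psi/3200$ with probability at least $1/4$. ∎

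## F Limitations

The results are statistical: we report no experiments and do not claim that the probe can be selected efficiently. Unlike the estimator of [1], our learner takes bounds on the residual noise and the Rademacher complexity as inputs, and our analysis assumes i.i.d. residual noise. Theorem 2 covers all priors, but the matching lower bound is proved only for $\pi_+\in[0.1,0.9]$. The lower bounds are minimax statements, so the hard distribution may depend on $n$. Finally, the comparison with soft labels assumes that attention is independent across reports. If two soft labels are known to share the same attention state, their difference can be used in our method.
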